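# The Limits of Convex Stacking for AUC Maximization with a Calibrated Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking weights for the area under the ROC curve (AUC) are commonly chosen by minimizing a convex surrogate. We determine what this strategy can guarantee when some member of the stacking class is calibrated and has AUC risk at most $\varepsilon$. The guarantee is taken over the worst library of base models and the worst minimizer, with the prevalence $p$ fixed and $\varepsilon\to0$. When probabilities are stacked, the best guarantee of any convex criterion is $(1+o(1))\{2p(1-p)\}^{-1/4}\varepsilon^{3/4}$. An explicit criterion with no tuning parameters attains it, including the constant. We then allow predictions to be transformed by a continuous increasing link before stacking, and give a necessary and sufficient condition on the link for an $O(\varepsilon)$ guarantee. For links with power tails, the transition occurs at the square root, where the optimal order is $\varepsilon\sqrt{\log(1/\varepsilon)}$. No link permits an asymptotic factor below 2.

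## 1 Introduction

The AUC measures how often a score ranks a positive instance above a negative one. It is not concave in the weights of an ensemble, so stacking methods usually optimize another objective.

The paper *Ensemble Learning for AUC Maximization via Surrogate Loss* proposes ELAM, which combines predicted probabilities by minimizing a cross-validated pairwise logistic loss. Its Theorem 2 states that the AUC risk of ELAM, divided by that of the best stack, tends to one. The proof uses its Assumption 8, which implies that a minimizer of the surrogate risk over the stacking class also minimizes the AUC risk.

We ask how much survives without that assumption if the surrogate can be redesigned freely. In its place, we assume that one member of the stacking class is calibrated. This holds, for instance, if a base model is the conditional probability of the label given some subset of the features.

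Our contributions, for fixed prevalence and small AUC risk $\varepsilon$ of the calibrated member, are as follows:

- We find the best worst-case AUC risk of convex criteria on the probability scale, with exponent $3/4$ and its exact constant.
- We construct a convex criterion that attains this value. With $M$ base models and $n$ held-out observations, its additional expected error is $O(\sqrt{M/n})$.
- We show that the lower bound applies to ELAM with logistic regression base learners, so its limiting risk ratio can be arbitrarily large.
- We characterize the links for which some convex criterion loses only a constant factor, and find the optimal rates for bounded links with power tails of exponent at least $1/2$.

## 2 Preliminaries

### 2.1 Stacking Framework and Convex Criteria

Let $Y\in\{0,1\}$ be a label with features $X$. Write $p=\Pr(Y=1)\in(0,1)$, $q=1-p$ and $v=pq$. For a score $g=g(X)$, let $g^+$ and $g^-$ be independent draws from its laws given $Y=1$ and $Y=0$. The AUC risk is

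$$R(g)=\Pr(g^+<g^-)+\tfrac12\Pr(g^+=g^-).$$

A *model* is a function $f(X)\in(0,1)$. It is *calibrated* if $\mathbb E[Y\mid f]=f$. A *link* is a continuous, strictly increasing function $\psi:(0,1)\to\mathbb R$. A library of models $f_1,\dots,f_M$ generates the stacks

$$g_w=\sum_{m=1}^M w_m\psi(f_m),\qquad w\in\mathcal W=\Big\{w\ge0:\sum_m w_m=1\Big\}.$$

A *convex criterion* $\mathcal J$ assigns a value in $(-\infty,\infty]$ to the joint law of $(Y,g)$, in such a way that $g\mapsto\mathcal J(g)$ is convex for every distribution of $(X,Y)$. Expected pointwise, pairwise and listwise convex losses are examples, as are suprema of such losses.

### 2.2 Related Works

**Surrogates for ranking.** Clémençon et al. (2008), Agarwal (2014) and Gao & Zhou (2015) bound AUC regret by surrogate regret relative to all measurable scores. These bounds do not compare with the best member of a misspecified stacking class. Mao et al. (2023) prove negative results for consistency bounds over equicontinuous ranking classes. In classification, Long & Servedio (2010) exhibit failures of convex losses, and Ben-David et al. (2012) compare convex losses by their worst-case guarantees under a margin condition. Our formulation follows the latter in spirit, with calibration replacing the margin.

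**Calibration and AUC.** The closest quantitative result we know is that of Menon et al. (2012), who bound the squared error of a recalibrated score by a multiple of the square root of its AUC risk. Every misranked pair satisfies $(1-g^+)^2+(g^-)^2\ge1/2$, so such a bound gives least-squares stacking a guarantee of $O(\sqrt\varepsilon)$ for fixed $p$. Theorem 1 raises the achievable exponent to $3/4$ and shows that convex criteria can go no further.

**Forecast pooling.** Linear pools do not preserve calibration (Ranjan & Gneiting, 2010). Pools with links are studied by Gneiting & Ranjan (2013) and Neyman & Roughgarden (2021). Razafindralambo et al. (2026) identify the power means that are safe for log-likelihood. Our lower bounds use the familiar fact that averaging exchangeable predictors cannot increase a convex loss; see Mattei & Garreau (2025).

## 3 A Convex Stacking Criterion

For a score $g$ with values in $(0,1)$, define

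$$
\begin{aligned}
A_+(g)&=\sup_{0<a\le3/4}a^{-3/2}\,\mathbb E\big[Y\{(a-g)_+-a^2(1-g)\}\big],\\
A_-(g)&=\sup_{0<a\le3/4}a^{-3/2}\,\mathbb E\big[(1-Y)\{(a-1+g)_+-a^2g\}\big],\\
B(g)&=\max\{\mathbb E[Y(1-g)],\ \mathbb E[(1-Y)g]\}.
\end{aligned}
$$

Our criterion is

$$Q(g)=6A_+(g)^2+6A_-(g)^2+3B(g)^2. \tag{1}$$

The term $B$ measures the average error, while $A_\pm$ measure confident errors at every scale. Letting $a\to0$ shows that $A_\pm\ge0$. Each of the three terms is therefore a nonnegative supremum of convex functionals, and $Q$ is convex. For the identity link, $w\mapsto Q(g_w)$ is lower semicontinuous, so it attains its minimum on $\mathcal W$.

Given held-out data, let $\hat Q$ be Eq. 1 computed under the empirical distribution. The estimated weight $\hat w$ is any measurable minimizer of $\hat Q(g_w)$ over $\mathcal W$.

## 4 Theoretical Analysis

### 4.1 Optimality on the Probability Scale

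**Assumption 1.** *There are a calibrated model $f$ with $R(f)\le\varepsilon$ and a weight $w\in\mathcal W$ such that $g_w=\psi(f)$.*

**Remark:** It is enough that one base model is calibrated and has risk at most $\varepsilon$. The other base models are unrestricted.

For $0<\varepsilon\le1/2$, let $\Gamma_\psi(\mathcal J,\varepsilon)$ be the supremum of $R(g_w)$ over all distributions with prevalence $p$, all finite libraries satisfying Assumption 1, and all minimizers $w\in\mathcal W$ of $\mathcal J(g_w)$. Define

$$\Gamma_\psi^*(\varepsilon)=\inf_{\mathcal J\text{ convex}}\Gamma_\psi(\mathcal J,\varepsilon).$$

The criterion in this infimum may depend on $p$, $\psi$ and $\varepsilon$.

**Theorem 1.** *For every $p$ and $\varepsilon$,*

$$\Gamma_{\rm id}(Q,\varepsilon)\le(2v)^{-1/4}\varepsilon^{3/4}+10\varepsilon.$$

*For fixed $p$, as $\varepsilon\to0$,*

$$\Gamma^*_{\rm id}(\varepsilon)=(1+o(1))\,(2v)^{-1/4}\varepsilon^{3/4}.$$

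**Remark:** In all our lower bounds, the library does not depend on the criterion, and every base model is calibrated with risk at most $\varepsilon$. The bad minimizer has equal weights. It is the only minimizer if the criterion is strictly convex in $w$. Keeping one base model and the bad stack gives the same bound with $M=2$, although only one of these two models need be calibrated.

**Assumption 2.** *The base models are fixed, or trained independently of the $n\ge2$ i.i.d. observations used to compute $\hat Q$. In the latter case we condition on the trained models.*

**Theorem 2.** *Under Assumptions 1 and 2 with the identity link, there is a universal constant $c$ such that*

$$\mathbb E\,R(g_{\hat w})\le(2v)^{-1/4}\varepsilon^{3/4}+10\varepsilon+\frac cv\sqrt{\frac Mn}.$$

ELAM minimizes the $K$-fold cross-validated version of $\mathbb E\ln(1+e^{-(g_w^+-g_w^-)})$ over the box $[0,C]^M$, using the identity link. It is subject to the same lower bound.

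**Corollary 1.** *Fix $p,\theta\in(0,1)$. For every sufficiently small $\varepsilon$, there are a distribution with prevalence $p$ and finitely many univariate logistic regressions with the following properties as $n\to\infty$:*

1. *Each fitted regression converges to a calibrated model, and its AUC risk converges in probability to a value at most $\varepsilon$.*
2. *For every fixed $C>0$ and $K\ge2$, the AUC risk of ELAM converges in probability to a value at least $\theta(2v)^{-1/4}\varepsilon^{3/4}$.*

**Remark:** The limiting risk ratio is at least of order $\varepsilon^{-1/4}$. Assumption 8 of the ELAM paper fails in this example, even though the number of models is fixed and the scores have no ties.

### 4.2 Links That Permit a Constant Factor

Express the link in log-odds as $\chi(u)=\psi(1/(1+e^{-u}))$. Call $\psi$ *moderate* if there are $D>0$, $\Lambda<\infty$ and $0\le\gamma<1/2$ such that the increments $d_k=\chi((k+1)D)-\chi(kD)$ satisfy

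$$d_j\le\Lambda e^{\gamma D|j-k|}d_k\qquad\text{for all }j,k\in\mathbb Z. \tag{2}$$

**Theorem 3.** *Fix $p$ and a link $\psi$.*

1. *If $\psi$ is moderate, there are a convex criterion $Q_\psi$ and a constant $c_\psi$, both depending only on $\psi$, such that $\Gamma_\psi(Q_\psi,\varepsilon)\le c_\psi\varepsilon$ for all $\varepsilon$.*
2. *If $\psi$ is not moderate, then $\Gamma^*_\psi(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.*
3. *In either case, $\liminf_{\varepsilon\to0}\Gamma^*_\psi(\varepsilon)/\varepsilon\ge2$.*

**Remark:** Suppose that $\chi'$ is positive and continuous, and in each tail is of order $|u|^b e^{-\lambda|u|}$ for some $b$ and $\lambda$. Then $d_k\asymp\chi'(kD)$, so Eq. 2 holds exactly when $|\lambda|<1/2$ in both tails. The logit, probit and complementary log-log links have $\lambda=0$ and are moderate. The identity ($\lambda=1$), arcsine square root ($\lambda=1/2$) and cauchit ($\lambda=-1$) links are not.

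### 4.3 Rates at and Beyond the Threshold

**Theorem 4.** *Fix $p$ and $\lambda\ge1/2$. Let $\psi$ be a link onto $(0,1)$ with $\psi(t)\asymp t^\lambda$ and $1-\psi(1-t)\asymp t^\lambda$ on $(0,1)$. As $\varepsilon\to0$,*

$$\Gamma^*_\psi(\varepsilon)\asymp\begin{cases}\varepsilon\sqrt{\log(1/\varepsilon)},&\lambda=1/2,\\ \varepsilon^{1/2+1/(4\lambda)},&\lambda>1/2,\end{cases}$$

*with constants depending on $p$ and $\psi$.*

**Remark:** The first case includes the variance-stabilizing link $\frac2\pi\arcsin\sqrt t$.

## 5 Conclusion

With a calibrated member in the stacking class, the best guarantee of a convex criterion depends on the scale on which predictions are combined. It is of order $\varepsilon^{3/4}$ for probabilities, and of order $\varepsilon$ exactly for moderate links.

These are worst-case statements. They do not restrict nonconvex procedures, such as selection by validation AUC. The upper bounds require exact calibration of one member, and we have not determined the best constant for moderate links.

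# A Appendix

Throughout, $\ell=2v\varepsilon$ and $L(g)=2vR(g)$. A prime on a random variable denotes an independent copy. Thus

$$L(g)=2\,\mathbb E\big[Y(1-Y')(\mathbb I\{g<g'\}+\tfrac12\mathbb I\{g=g'\})\big]\le2\Pr(Y=1,Y'=0,g\le g').$$

Let $k(s,t)=s\wedge t-st$. This is the covariance kernel of the Brownian bridge, so $\|\nu\|=(\iint k\,d\nu\,d\nu)^{1/2}$ satisfies the triangle inequality. We write $|\nu|$ for the total mass of a measure, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$.

## A.1 Lemmas

The first lemma is a form of the classical relation between AUC and the Gini mean difference.

**Lemma 1.** *Let $f$ be calibrated and $S(t)=\Pr(f>t)$. Then $L(f)=\mathbb E\,k(f,f')=\|S-p\|_2^2$. If $H$ is absolutely continuous, with derivative $\dot H\in L^2$ and $H(0)=H(1)=0$, then $\mathbb EH(f)=\langle\dot H,S-p\rangle$.*

*Proof.* Conditioning on $(f,f')$ and symmetrizing gives

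$$L(f)=\mathbb E[(f\wedge f')(1-f\vee f')]=\mathbb E\,k(f,f')=\int_0^1S^2-p^2.$$

Since $\int S=p$, the first claim follows. The second follows from $\mathbb EH(f)=\int\dot HS$ and $\int\dot H=0$. ∎

**Lemma 2.** *If $f$ is calibrated, then $Q(f)\le L(f)$.*

*Proof.* Write $a\in(0,3/4]$ as $a=2\tau-\tau^2$ with $\tau\in(0,1/2]$. Set

$$H_\tau(t)=\tau^2(1-t)-(\tau-t)_+^2-(3\tau^2-2\tau^3)t(1-t).$$

This function vanishes at 0 and 1. The identities

$$t(a-t)=\tau^2(1-t)-(\tau-t)^2,\qquad a^2-(3\tau^2-2\tau^3)=\tau^2(1-\tau)^2$$

give

$$t(a-t)_+-a^2t(1-t)\le H_\tau(t),\qquad 0\le t\le1. \tag{A.1}$$

The functions $1$ and $e_0(t)=\sqrt3(1-2t)$ are orthonormal. The coefficients of $2(\tau-t)_+$ along them are $\tau^2$ and $\sqrt3\tau^2(1-2\tau/3)$, and $\dot H_\tau$ is the residual after this projection. Hence $\dot H_\tau\perp e_0$ and

$$\|\dot H_\tau\|_2^2=\tfrac43\tau^3-\tau^4-3\tau^4(1-2\tau/3)^2=\tfrac43\tau^3(1-\tau)^3\le a^3/6.$$

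Take a second value $b=2\sigma-\sigma^2$ with $\sigma\in(0,1/2]$, and put

$$e_+(t)=\sqrt6\,a^{-3/2}\dot H_\tau(t),\qquad e_-(t)=-\sqrt6\,b^{-3/2}\dot H_\sigma(1-t).$$

Both have norm at most 1 and are orthogonal to $e_0$. The product of $(\tau-t)_+$ and $(\sigma-1+t)_+$ is zero, so $\langle e_+,e_-\rangle$ is a positive multiple of

$$1-3(1-2\tau/3)(1-2\sigma/3)<0.$$

Let $x_i=\langle e_i,S-p\rangle_+$ for $i\in\{+,-,0\}$. Then

$$\sum_i x_i^2=\Big\langle\sum_i x_ie_i,\,S-p\Big\rangle\le\Big(\sum_i x_i^2\Big)^{1/2}\sqrt{L(f)},$$

so $\sum_i x_i^2\le L(f)$.

By calibration and Lemma 1, $x_0=\sqrt3B(f)$. By Eq. A.1, $x_+/\sqrt6$ and $x_-/\sqrt6$ dominate the expressions defining $A_+(f)$ at $a$ and $A_-(f)$ at $b$. Taking suprema over $a$ and $b$ finishes the proof. ∎

**Lemma 3.** *For any joint law of $Y$ and $g\in(0,1)$, we have $L(g)\le Q(g)^{3/4}+10Q(g)$.*

*Proof.* Assume $Q(g)<\infty$, and omit the argument $g$. For $0<u\le1/4$, the definition of $A_+$ at $a=3u$ gives

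$$\Pr(Y=1,g\le u)\le\frac{\mathbb E[Y(3u-g)_+]}{2u}\le\frac{3\sqrt3}2A_+\sqrt u+\frac92Bu.$$

Split the event $\{Y=1,Y'=0,g\le g'\}$ into three parts.

- If $g'\le1/4$, apply the last bound at $u=g'$ and use $\mathbb E[(1-Y)\sqrt g]\le\sqrt{qB}$. This part has probability at most $\frac{3\sqrt3}2A_+\sqrt{qB}+\frac92B^2$.
- By symmetry, the part with $g\ge3/4$ has probability at most $\frac{3\sqrt3}2A_-\sqrt{pB}+\frac92B^2$.
- On the remaining part, $g'(1-g)\ge3/16$. By Markov's inequality its probability is at most $\frac{16}3B^2$.

Cauchy–Schwarz and $p+q=1$ now yield

$$L(g)\le\sqrt{27(A_+^2+A_-^2)B}+\tfrac{86}3B^2\le\sqrt{\tfrac92(Q-3B^2)B}+10Q.$$

For fixed $Q$, the last radicand is largest at $B=\sqrt Q/3$, where it equals $Q^{3/2}$. ∎

**Lemma 4.** *Let $\nu$ be a measure on $(0,1)$ with $|\nu|<\min(p,q)$ and $\|\nu\|^2<\ell$. For sufficiently small $\zeta>0$, one can add uniform components on $[\zeta,2\zeta]$ and $[1-2\zeta,1-\zeta]$ to obtain the law of a calibrated model $Z$ with prevalence $p$ and $R(Z)\le\varepsilon$.*

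*Proof.* Choose the two added masses so that the total mass is 1 and the mean is $p$. As $\zeta\to0$, they tend to $q-\int(1-z)\,d\nu>0$ and $p-\int z\,d\nu>0$. Draw $Y$ as Bernoulli$(Z)$. The kernel $k$ is continuous and vanishes when either argument is 0 or 1. Lemma 1 therefore gives $L(Z)\to\|\nu\|^2<\ell$. ∎

**Lemma 5.** *Let $Z$ be calibrated, with prevalence $p$, $R(Z)\le\varepsilon$ and $\psi(Z)$ bounded. Let $G$ be a finite-valued random variable, defined jointly with $(Z,Y)$, that determines $Y$. Put $\bar g=\mathbb E[\psi(Z)\mid G]$. Then*

$$\Gamma_\psi^*(\varepsilon)\ge\Pr(\bar g^+<\bar g^-).$$

*Proof.* Given $G$, draw $Z_1,\dots,Z_M$ independently from the conditional law of $Z$. Let $X=(Z_1,\dots,Z_M)$ and $f_m=Z_m$. Each $(f_m,Y)$ has the law of $(Z,Y)$, so Assumption 1 holds.

The models are exchangeable given $Y$. For any convex criterion, $w\mapsto\mathcal J(g_w)$ is therefore convex and invariant under permutations. Averaging over permutations shows that equal weights minimize it.

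As $M\to\infty$, the equally weighted stack converges in probability to $\bar g$. The lower limit of its AUC risk is thus at least $\Pr(\bar g^+<\bar g^-)$. ∎

## A.2 Proof of Theorem 1

**Upper bound.** By Assumption 1 and Lemma 2, every minimizer satisfies $Q(g_w)\le\ell$. Lemma 3 gives $L(g_w)\le\ell^{3/4}+10\ell$. Divide by $2v$.

**Lower bound.** Fix $\theta\in(0,1)$ and put $\delta=\ell^{1/4}$. Let $\nu=\nu_0+\nu_1+\nu_2$, with the following uniform components:

| Component | Mass | Support |
|---|---|---|
| $\nu_0$ | $2\delta^2$ | $(0,1)$ |
| $\nu_1$ | $2q\delta$ | $(0,\ \theta\delta^2/(2q))$ |
| $\nu_2$ | $2p\delta$ | $(1-\theta\delta^2/(2p),\ 1)$ |

Direct integration gives $\|\nu_0\|^2=\delta^4/3$. The bound $k(s,t)\le s\wedge t$ and its reflection give

$$\|\nu_1\|^2\le\tfrac23\theta q\delta^4,\qquad\|\nu_2\|^2\le\tfrac23\theta p\delta^4.$$

The kernel is $O(\delta^2)$ if one argument lies in the support of $\nu_1$ or $\nu_2$, and $O(\delta^4)$ if one lies in each. The cross terms are therefore $O(\delta^5)$. For small $\delta$,

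$$\|\nu\|^2\le\tfrac{1+2\theta}3\delta^4+O(\delta^5)<\ell.$$

Complete $\nu$ to the law of a calibrated $Z$ by Lemma 4. Generate a component first, then $Z$, then $Y\sim\text{Bernoulli}(Z)$. Let $G$ indicate the following four groups. The bounds on the means use $\int z(1-z)\,d\nu_0=\delta^2/3$.

| Group | Probability | Mean of $Z$ |
|---|---|---|
| Positives from $\nu_1$ | $\theta\delta^3/2$ | $\theta\delta^2/(3q)$ |
| Negatives not from $\nu_2$ | $q-\theta\delta^3/2$ | at least $\delta^2/(3q)$ |
| Positives not from $\nu_1$ | $p-\theta\delta^3/2$ | at most $1-\delta^2/(3p)$ |
| Negatives from $\nu_2$ | $\theta\delta^3/2$ | $1-\theta\delta^2/(3p)$ |

The score $\bar g$ ranks the first group strictly below the second, and the third strictly below the fourth. Lemma 5 gives

$$\Gamma^*_{\rm id}(\varepsilon)\ge\frac{\theta\delta^3}{2v}(1-\theta\delta^3)=\theta(1-o(1))(2v)^{-1/4}\varepsilon^{3/4}.$$

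Since $\theta<1$ was arbitrary, the theorem follows. ∎

## A.3 Proof of Theorem 2

Let $f$ be the model in Assumption 1, and use hats for empirical quantities. Put $U(t)=(\hat{\mathbb E}-\mathbb E)[Y\mathbb I\{f\le t\}]$. By Cauchy–Schwarz,

$$\big|(\hat{\mathbb E}-\mathbb E)[Y(a-f)_+]\big|=\Big|\int_0^aU(t)\,dt\Big|\le\frac{a^{3/2}}{\sqrt3}\,\|U(t)/t\|_2.$$

Calibration gives

$$\mathbb E\|U(t)/t\|_2^2\le\frac1n\int_0^1\frac{\mathbb E[f\mathbb I\{f\le t\}]}{t^2}\,dt=\frac qn.$$

An empirical mean of $[0,1]$-valued variables has variance at most $1/(4n)$. Using also the symmetry between the classes, we obtain

$$\mathbb E|\hat A_\pm(f)-A_\pm(f)|^2\le\frac{(3^{-1/2}+1/2)^2}n,\qquad\mathbb E|\hat B(f)-B(f)|^2\le\frac1{2n}.$$

Now $\sqrt Q$ is the Euclidean norm of $(\sqrt6A_+,\sqrt6A_-,\sqrt3B)$. Minkowski's inequality and Lemma 2 yield

$$\mathbb E\hat Q(g_{\hat w})\le\mathbb E\hat Q(f)\le(\sqrt\ell+4/\sqrt n)^2.$$

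Apply Lemma 3 to the empirical law, and then Jensen's inequality. This gives $\mathbb E\hat L(g_{\hat w})\le\ell^{3/4}+10\ell+O(n^{-1/2})$, with a universal constant.

For U-statistics of order two indexed by indicators of a class of VC dimension $V$, the expected uniform deviation is $O(\sqrt{V/n})$ (Clémençon et al., 2008). Both the weak and the strict misranking events are halfspaces in the vector $(f_m(X)-f_m(X'))_{m\le M}$, intersected with $\{Y=1,Y'=0\}$. Moreover, $\hat L$ differs from its U-statistic version by $O(1/n)$. Hence

$$\mathbb E\sup_w|\hat L(g_w)-L(g_w)|=O(\sqrt{M/n}).$$

Combine the two bounds and divide by $2v$. ∎

## A.4 Proof of Corollary 1

Use the construction of A.2 with a parameter strictly between $\theta$ and 1. In Lemma 5, fix $M$ large enough that the equally weighted stack has risk at least $\theta(2v)^{-1/4}\varepsilon^{3/4}$. The vector $\mathbf Z=(Z_1,\dots,Z_M)$ has a bounded density in each class.

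Take $x_m=\operatorname{logit}Z_m$ as features. Let base learner $m$ be logistic regression on $x_m$ with an intercept. Since $\mathbb E[Y\mid x_m]=Z_m$, its true coefficients are $(0,1)$. The feature is nondegenerate and has all moments, so the maximum likelihood estimates are consistent, both on the full sample and with any one fold removed.

The function

$$F(w)=\mathbb E\ln\big(1+e^{-w^\top(\mathbf Z^+-\mathbf Z^-)}\big)$$

is symmetric. It is strictly convex because $\mathbf Z^+-\mathbf Z^-$ has a density. Its unique minimizer on $[0,C]^M$ is therefore $c\mathbf1$ for some $c$. We have $c>0$, since every partial derivative at zero equals

$$-\tfrac12(\mathbb EZ^+-\mathbb EZ^-)=-\operatorname{Var}(Z)/(2v)<0.$$

The logistic loss and the logistic function are Lipschitz. Replacing the fitted coefficients by their limits thus changes the cross-validated objective by $o_p(1)$, uniformly on the box. The resulting two-sample U-statistic converges pointwise to $F$ and is Lipschitz in $w$ with a fixed constant, so it converges uniformly.

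It follows that the ELAM weights converge in probability to $c\mathbf1$. The limiting scores have no ties, so the AUC risks of the fitted stack and of the fitted base models converge to those of their limits. ∎

## A.5 Proof of Theorem 3

For a spacing $D$, write $r=e^{D/2}$ and $c_k=\chi(kD)$, so that $d_k=c_{k+1}-c_k$. If $s$ and $t$ have log-odds $u_1$ and $u_2$, then

$$k(s,t)=\sqrt{s(1-s)t(1-t)}\;e^{-|u_1-u_2|/2}. \tag{A.2}$$

**Part 1.** Suppose Eq. 2 holds, and let $\rho=e^{\gamma D}<r$. Define

$$a_k(g)=\frac{\mathbb E[Y(c_{k+2}-g)_+]}{d_{k+1}},\qquad b_k(g)=\frac{\mathbb E[(1-Y)(g-c_{k-1})_+]}{d_{k-1}},$$

$$Q_\psi(g)=\sum_{k\in\mathbb Z}\big(r^{-2k}a_k(g)^2+r^{2k}b_k(g)^2\big).$$

This criterion is convex, and is lower semicontinuous in $w$ by Fatou's lemma. Every stack takes values in $\bigcup_k[c_k,c_{k+1})$. Therefore

$$L(g)\le2\sum_k\Pr(Y=1,g\le c_{k+1})\Pr(Y=0,g\ge c_k)\le2\sum_ka_kb_k\le Q_\psi(g).$$

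It remains to bound $Q_\psi(\psi(f))$ for calibrated $f$. Put

$$m_j=\mathbb E\big[\sqrt{f(1-f)}\,\mathbb I\{jD\le\operatorname{logit}f<(j+1)D\}\big].$$

Keeping only pairs in the same bin, Lemma 1 and Eq. A.2 give $\sum_jm_j^2\le rL(f)$. The positives in bin $j$ have probability at most $r^{j+1}m_j$, and the negatives at most $r^{-j}m_j$.

In bin $j=k+1-i$ with $i\ge0$, Eq. 2 gives

$$c_{k+2}-\psi(f)\le d_j+\dots+d_{k+1}\le\Lambda(i+1)\rho^id_{k+1}.$$

This bound and its mirror image imply, at $g=\psi(f)$,

$$r^{-k}a_k\le\Lambda r^2\sum_{i\ge0}(i+1)(\rho/r)^im_{k+1-i},\qquad r^kb_k\le\Lambda r\sum_{i\ge0}(i+1)(\rho/r)^im_{k-1+i}.$$

By Young's convolution inequality,

$$Q_\psi(\psi(f))\le c_\psi L(f),\qquad c_\psi=2\Lambda^2r^5(1-\rho/r)^{-4}.$$

Every minimizer thus satisfies $L(g_w)\le Q_\psi(g_w)\le c_\psi\ell$.

**A necessary inequality.** Let $K_0=\liminf_{\varepsilon\to0}\Gamma^*_\psi(\varepsilon)/\varepsilon$. For a finitely supported measure $m$ on $\mathbb R$, write

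$$\|m\|_*^2=\iint e^{-|u_1-u_2|/2}\,dm\,dm.$$

Suppose that $\mu_+\le e^{u/2}m$ and $\mu_-\le e^{-u/2}m$ are nonzero measures, and that the normalized mean of $\chi$ is strictly smaller under $\mu_+$ than under $\mu_-$. We claim that

$$2|\mu_+||\mu_-|\le K_0\|m\|_*^2. \tag{A.3}$$

Fix $\theta\in(0,1)$ and define $\tau>0$ by $\tau^2\|m\|_*^2=\theta\ell$. Let $\nu$ place mass $2\tau\cosh(u/2)\,m(\{u\})$ at $1/(1+e^{-u})$. By Eq. A.2, $\|\nu\|^2=\theta\ell$, so Lemma 4 applies for small $\varepsilon$.

On the log-odds scale, the positives and negatives drawn from $\nu$ have measures $\tau e^{u/2}m$ and $\tau e^{-u/2}m$. Using extra randomness, select from them two groups with measures $\tau\mu_+$ and $\tau\mu_-$. Group all other instances by label. Lemma 5 gives

$$\Gamma_\psi^*(\varepsilon)\ge\frac{\tau^2|\mu_+||\mu_-|}v=\frac{2\theta\varepsilon|\mu_+||\mu_-|}{\|m\|_*^2}.$$

Letting $\varepsilon\to0$ and then $\theta\to1$ proves Eq. A.3.

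**Part 3.** Let $\delta_u$ denote a point mass. For $0<h<1$, take

$$m=\delta_{-h}+\delta_h,\qquad\mu_+=e^{-h/2}\big(\delta_{-h}+(1-h)\delta_h\big),\qquad\mu_-=e^{-h/2}\big((1-h)\delta_{-h}+\delta_h\big).$$

The means are ordered as required because $\chi$ is strictly increasing. Since $\|m\|_*^2\le4$, Eq. A.3 gives $K_0\ge e^{-h}(2-h)^2/2$. Let $h\to0$.

**Part 2.** We show that $K_0<\infty$ implies Eq. 2. Choose $D$ so that $r=5K_0\ge10$.

Fix $k$, and let $(y_j)_{j<k}$ be nonnegative and finitely supported, with $\sum y_j^2\le1/2$. The measure $m_0=\sum_{j<k}y_j\delta_{jD}$ satisfies

$$\|m_0\|_*^2\le\frac{r+1}{r-1}\sum_jy_j^2\le1.$$

Take

$$m=m_0+\delta_{kD}+\delta_{(k+1)D},\qquad\mu_+=e^{u/2}(m_0+\delta_{(k+1)D}),\qquad\mu_-=r^{-k}\delta_{kD}.$$

By Eq. A.2, $\|\cdot\|_*$ satisfies the triangle inequality, so $\|m\|_*\le3$. On the other hand, $2|\mu_+||\mu_-|\ge2r>9K_0$. To avoid contradicting Eq. A.3, the mean of $\chi$ under $\mu_+$ must be at least $c_k$. Hence

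$$\sum_{j<k}y_jr^jd_j\le\sum_{j<k}y_jr^j(c_k-c_j)\le r^{k+1}d_k.$$

Taking the supremum over $y$ gives

$$\sum_{j<k}r^{2j}d_j^2\le Nr^{2k}d_k^2,\qquad N=2r^2.$$

We finish with a self-improvement step of the kind used for weighted Hardy inequalities (cf. Ariño & Muckenhoupt, 1990). The sums $T_k=\sum_{j\le k}r^{2j}d_j^2$ are finite and satisfy

$$T_{k-1}\le\frac N{N+1}T_k,\qquad T_k\le(N+1)r^{2k}d_k^2.$$

Iterating, we obtain for $j\le k$

$$d_j\le\sqrt{N+1}\,\Big(r\sqrt{\tfrac N{N+1}}\Big)^{k-j}d_k.$$

The statement of Eq. A.3 is unchanged if we replace $\chi(u)$ by $-\chi(-u)$ and exchange the classes. The corresponding bound therefore holds for $j\ge k$. Finally, $1<r\sqrt{N/(N+1)}<e^{D/2}$, so Eq. 2 holds with some $\gamma<1/2$. ∎

## A.6 Proof of Theorem 4

Let $\kappa=1/(2\lambda)\le1$. Set $\beta=\sqrt\ell$ if $\lambda>1/2$, and $\beta=\sqrt{\ell\log(1/\ell)}$ if $\lambda=1/2$. We show that $\Gamma^*_\psi(\varepsilon)\asymp\sqrt\ell\,\beta^\kappa$.

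**Upper bound.** Use the convex criterion $A(g)/\sqrt\ell+B(g)/\beta$, which is lower semicontinuous in $w$, where

$$A(g)=\sup_{0<a\le3/4}a^{-1-\kappa}\max\big\{\mathbb E[Y(a-g)_+],\ \mathbb E[(1-Y)(a-1+g)_+]\big\}.$$

Let $f$ be calibrated with $L(f)\le\ell$. When $f,f'\le t$, we have $k(f,f')\ge ff'(1-t)/t$. Lemma 1 therefore gives

$$\mathbb E[f\mathbb I\{f\le t\}]\le\sqrt{\ell t/(1-t)}.$$

For $a\le3/4$, the point $t=\psi^{-1}(a)$ is $O(a^{2\kappa})$ and bounded away from 1. Thus $\mathbb E[Y(a-\psi(f))_+]\lesssim a^{1+\kappa}\sqrt\ell$. By symmetry, $A(\psi(f))\lesssim\sqrt\ell$.

Next, $\mathbb E[(1-Y)\psi(f)]\lesssim\mathbb E[f^\lambda(1-f)]$. If $\lambda>1/2$, this is $O(\sqrt\ell)$ by Lemma 1 with $H(t)=t^\lambda(1-t)$. If $\lambda=1/2$, take

$$H(t)=(1-t)\min\{\sqrt t,\ t/\sqrt\ell\}.$$

Then $\sqrt t(1-t)\le\sqrt\ell+H(t)$ and $\|\dot H\|_2^2\lesssim\log(1/\ell)$. In both cases, by symmetry, $B(\psi(f))\lesssim\beta$.

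Every minimizer $g$ consequently has $A(g)\lesssim\sqrt\ell$ and $B(g)\lesssim\beta$. For $u\le1/2$, taking $a=3u/2$ gives

$$\Pr(Y=1,g\le u)\le5A(g)u^\kappa,$$

and the reflected bound holds for negatives. If $g\le g'$, then either $g\le g'\wedge\frac12$ or $1-g'\le(1-g)\wedge\frac12$. Jensen's inequality now yields

$$L(g)\le20A(g)B(g)^\kappa\lesssim\sqrt\ell\,\beta^\kappa.$$

**Lower bound.** Put $N=1$ if $\lambda>1/2$, and $N=\lfloor\frac12\log_2(1/\ell)\rfloor$ if $\lambda=1/2$. Define

$$\nu_0=\frac14\sqrt{\frac\ell N}\sum_{j=1}^N2^j\delta_{4^{-j}}.$$

Then $|\nu_0|\to0$. For a constant $c_1>0$ depending only on $\psi$,

$$\|\nu_0\|^2\le\frac\ell{16N}\sum_{i,j\le N}2^{-|i-j|}\le\frac{3\ell}{16},\qquad\int(1-z)\psi(z)\,d\nu_0\ge c_1\beta.$$

Choose $t$ with $\psi(t)=c_1\beta/2$, so that $t\asymp\beta^{2\kappa}$ and $\ell/t\to0$. Let $\nu=\nu_0+\frac12\sqrt{\ell/t}\,\delta_t$. Then $|\nu|\to0$ and

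$$\|\nu\|\le\big(\tfrac{\sqrt3}4+\tfrac12\big)\sqrt\ell<\sqrt\ell.$$

Complete $\nu$ by Lemma 4. Use three groups: the negatives, the positives with $Z=t$, and the other positives. The mean of $\psi(Z)$ among the negatives is at least $c_1\beta>\psi(t)$. The second group has probability at least $\frac12\sqrt{\ell t}$. Lemma 5 gives

$$\Gamma^*_\psi(\varepsilon)\ge\frac{\sqrt{\ell t}}{2p}\asymp\sqrt\ell\,\beta^\kappa.\qquad∎$$
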